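# Representing Actual Powers of Three or More Independent Agents: Countable Frames, the Continuum Hypothesis, and Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Pauly's representation theorem lists the laws obeyed by the alpha powers of coalitions in concurrent game frames. *Actual powers* are finer: they record the exact set of outcomes that a joint action leaves open. Chen, Ju and Ågotnes found their laws for two agents and asked for coherence conditions covering every finite number of agents. We study this question for the four classes of general concurrent game frames with independent agents, which include the standard class.

Our main result is that, from three agents on, the answer depends on set theory. We define a neighborhood frame with countably many states that is induced by such a game frame if and only if the Continuum Hypothesis holds. More generally, every existential second-order property of structures with at least two elements reduces to being so induced. Hence no set of first-order or infinitary sentences characterizes the induced frames. Moreover, failure is always witnessed by elementary subframes of bounded cardinality if and only if a supercompact cardinal exists.

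We also prove two positive results, for every finite number of agents. A coherence condition on finite tables of powers characterizes the induced frames among those with countably many states and powers. Using it, we show that a Hilbert system with one fresh-variable rule is sound and complete for Socially Friendly Coalition Logic, with infinite action sets allowed.

## 1 Introduction

In a *concurrent game frame*, agents act simultaneously and their actions lead to a next state. These frames interpret Coalition Logic [14] and many of its relatives. Li and Ju [11] separated three assumptions built into them: *seriality*, *independence of agents* and *determinism*. Keeping or dropping each one gives eight classes of *general* concurrent game frames.

A set of states is an *alpha power* of a coalition if some joint action of the coalition keeps the outcome inside it. It is an *actual power* if it is exactly the set of outcomes that some joint action leaves possible. Actual powers were studied by van Benthem, Bezhanishvili and Enqvist [2] under the name *basic powers*. They show what a coalition leaves to the others as well as what it guarantees, and they underlie the Socially Friendly Coalition Logic (SFCL) of Goranko and Enqvist [7].

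Listing the powers of each coalition at each state turns a game frame into a *neighborhood frame*. A *representation theorem* describes, in terms of powers alone, the neighborhood frames that arise. For alpha powers in standard frames, this was done by Pauly [14] and by Goranko, Jamroga and Turrini [8].

For actual powers, [2] treats the individual powers of two agents. Chen, Ju and Ågotnes [4] treat all coalitions of two agents, in all eight classes, by finitely many first-order conditions. They note that overlapping coalitions defeat these conditions once there are three agents, and they ask for coherence conditions that give a general finite-agent theorem. In [5] they characterize all eight classes using auxiliary *indices*, which stand for action profiles and which they regard as too abstract. For the four classes without independence, they replace the indices by profiles of powers. For the four classes with independence, they show that a natural condition on such profiles is insufficient.

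One purpose of such a theorem is to help axiomatize SFCL. The completeness proof in [7] contains a mistake, as reported in [6, Section 6]. According to [5, Section 1.4], Goranko has settled the case of two agents and the general case is open.

Call a neighborhood frame *realizable* if it records the actual powers of a general concurrent game frame with independent agents. We establish the following.

1. **Realizability can be independent of ZFC.** For three or more agents, an explicit frame with countably many states and continuum many powers is realizable if and only if the Continuum Hypothesis (CH) holds (Theorem 4.5).

2. **Realizability is as complex as its definition.** For three or more agents, every existential second-order property of structures with at least two elements reduces to it by a first-order interpretation (Theorem 4.7). So no set of sentences of infinitary logic defines it (Corollary 4.8). Its failure is always witnessed by an elementary subframe of size below $\kappa$ exactly when some cardinal $\le\kappa$ is supercompact (Theorem 4.9).

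3. **Countable frames have a representation theorem.** For any finite number of agents, a frame whose neighborhoods are countable families of countable sets is realizable if and only if it satisfies a coherence condition on finite tables of powers (Theorems 3.4 and 3.5). With three agents, this fails already for countably many states and $\aleph_1$ powers (Corollary 4.6).

4. **SFCL has a complete calculus.** For any finite number of agents and each class with independence, a short Hilbert system is sound and complete (Theorems 5.3 and 5.4). One of its rules introduces fresh variables, and action sets may be infinite.

The closest precedents for our methods come from algebraic logic. Our coherence condition follows the game characterization of completely representable countable algebras by Hirsch and Hodkinson [9]. They also proved that complete representability is not elementary, and for relation algebras it is not preserved by $L_{\infty\omega}$-equivalence [15]. Our fresh-variable rule adapts Venema's treatment of diagonal-free cylindric algebras [17]. Undecidability results for three-dimensional products of Kripke frames appear in [10]; we do not study algorithmic questions here. The set-theoretic ingredients are due to Sierpiński [16] and Magidor [13].

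Section 2 fixes the framework. Section 3 proves the representation theorem for countable frames, and Section 4 shows what happens beyond them. Section 5 axiomatizes SFCL, and Section 6 concludes. We work in ZFC.

## 2 Preliminaries

We recall the frames of [4], reduce their representation to a problem about single states, and explain how frames are viewed as relational structures.

### 2.1 Game frames and neighborhood frames

Fix a finite nonempty set $\mathtt{AG}$ of agents. A **coalition** is a subset of $\mathtt{AG}$, and we write $a$, $ac$ for $\{a\}$, $\{a,c\}$. A **joint action** of $C$ assigns an action to each member of $C$. A **profile** is a joint action of $\mathtt{AG}$.

**Definition 2.1 (General concurrent game frames).** A **general concurrent game frame** consists of nonempty sets $\mathtt{ST}$ of states and $\mathtt{AC}$ of actions, and a set $\mathsf{out}(s,\tau)\subseteq\mathtt{ST}$ for every state $s$ and profile $\tau$. For any joint action $\sigma$, put
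$$\mathsf{out}(s,\sigma)=\bigcup\{\mathsf{out}(s,\tau)\mid \tau\supseteq\sigma\text{ is a profile}\}.$$
Call $\sigma$ **available** at $s$ if this set is nonempty. The frame is:

- **serial** ($\mathtt S$) if every coalition has an available joint action at every state;
- **independent** ($\mathtt I$) if, at every state, the union of available joint actions of two disjoint coalitions is available;
- **deterministic** ($\mathtt D$) if every available profile has exactly one outcome.

Throughout, $\mathtt X$ ranges over $\mathtt I,\mathtt{SI},\mathtt{ID},\mathtt{SID}$, and an **$\mathtt X$-frame** is a game frame with the listed properties. The standard frames are the $\mathtt{SID}$-frames.

**Definition 2.2 (Actual neighborhood frames).** An **actual neighborhood frame** $\mathtt{NF}$ consists of a nonempty set $\mathtt{ST}$ and a **neighborhood** $N_C(s)\subseteq\mathcal P(\mathtt{ST})$ for every coalition $C$ and state $s$. Members of neighborhoods are called **powers**. The frame **represents** a game frame on $\mathtt{ST}$ if always
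$$N_C(s)=\{\mathsf{out}(s,\sigma)\mid\sigma\text{ is a joint action of }C\text{ available at }s\}.$$
It is **realizable** if it represents some independent game frame. It is **serial** if no neighborhood is empty, and **deterministic** if all powers of $\mathtt{AG}$ are singletons.

### 2.2 Local games

**Definition 2.3 (Power structures and local games).** A **power structure** over a set $W$ is a family $\mathcal N=(N_C)_{C\subseteq\mathtt{AG}}$ of subsets of $\mathcal P(W)$. It is **empty** if every $N_C$ is empty.

A **local game** over $W$ gives each agent $i$ a nonempty action set $\mathtt{AC}_i$, and each $\tau\in\prod_i\mathtt{AC}_i$ a nonempty set $o(\tau)\subseteq W$. For $\sigma\in\prod_{i\in C}\mathtt{AC}_i$, put $o(\sigma)=\bigcup_{\tau\supseteq\sigma}o(\tau)$. The game **realizes** $\mathcal N$ if each $N_C$ is the set of these $o(\sigma)$.

**Fact 2.4.** *A neighborhood frame represents some $\mathtt X$-frame if and only if:*

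1. *at each state, its power structure is empty or realized by a local game; and*
2. *it is serial if $\mathtt S$ occurs in $\mathtt X$, and deterministic if $\mathtt D$ does.*

*Proof.* Restrictions of available joint actions are available. So at a state of an independent frame, either nothing is available or the available profiles form a product of nonempty sets. Conversely, choose a local game at each state with a nonempty power structure. Let $\mathtt{AC}$ be a nonempty set containing all their actions, and give all remaining profiles the empty outcome set. The result is independent. In both directions, seriality and determinism can be read off from the neighborhoods. ∎

In particular, a serial deterministic neighborhood frame is realizable exactly when it represents a standard frame. The counterexamples in Section 4 are of this kind, so they apply to all four classes.

### 2.3 Frames as structures

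We view a neighborhood frame as a relational structure whose elements are its states and its powers. It has predicates for these two sorts, membership between states and powers, and the relations $X\in N_C(s)$. The conditions of [4] are first-order sentences in this language.

The **size** of a frame is the number of its elements. An elementary substructure becomes a frame when each power is intersected with the remaining states. We call it an **elementary subframe**.

## 3 Representing actual powers in countable frames

We first define the coherence condition. In the terminology of [4], we then prove *havingness* (necessity) and *enoughness* (sufficiency). Only the latter needs countability.

### 3.1 Coherent neighborhood frames

Fix a power structure $\mathcal N$.

**Definition 3.1 (Tables).** A **table** consists of finite nonempty sets $\mathtt{AC}_i\subseteq\mathbb N$ and a map $o$. For every coalition $C$, this map assigns to each $\sigma\in\prod_{i\in C}\mathtt{AC}_i$ a nonempty set $o(\sigma)\in N_C$, so that
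$$\sigma\subseteq\sigma'\quad\text{implies}\quad o(\sigma')\subseteq o(\sigma).$$
A table **extends** another if its map extends the other's map.

*A table is a finite part of a game, in which each joint action is marked with the power it is eventually to have. Tables with one action per agent play the role of the power profiles of [5].*

**Definition 3.2 (Coherence).** $\mathcal N$ is **coherent** if there is a nonempty set $\mathcal T$ of tables such that every $T\in\mathcal T$, with map $o$, satisfies the following.

1. **Power extension.** For all $C$ and $X\in N_C$, some extension of $T$ in $\mathcal T$ assigns $X$ to a joint action of $C$.
2. **Outcome extension.** For every joint action $\sigma$ of $T$ and every $w\in o(\sigma)$, some extension of $T$ in $\mathcal T$ assigns a set containing $w$ to a profile extending $\sigma$.

A neighborhood frame is **coherent** if its power structure at each state is empty or coherent.

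**Fact 3.3.** *A power structure is coherent in a forcing extension if and only if it is coherent in the ground model.*

*Proof.* Start with all tables. Repeatedly delete those for which one of the two conditions cannot be met among the remaining tables, taking intersections at limit stages. Coherence holds exactly when this process stabilizes at a nonempty set. Tables are finite objects built from natural numbers and powers, so both models have the same tables. By induction, they agree at every stage. ∎

### 3.2 The representation theorem

**Theorem 3.4 (Havingness).** *A power structure realized by a local game is coherent. Hence every realizable neighborhood frame is coherent.*

*Proof.* Let $G$ be the game. Take finite nonempty sets $\mathtt{AC}_i\subseteq\mathbb N$ and map each into the actions of $i$ in $G$. Mark each joint action with the outcome set of its image. Let $\mathcal T$ consist of all tables obtained in this way.

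For power extension, choose a joint action of $C$ in $G$ with outcome set $X$, and add new numbers mapped to its components. For outcome extension, choose a profile of $G$ that extends the image of $\sigma$ and has $w$ as an outcome. Add new numbers for its components outside the domain of $\sigma$. ∎

**Theorem 3.5 (Countable enoughness).** *A coherent power structure consisting of countably many countable sets is realized by a local game with countably many actions.*

*Hence a coherent neighborhood frame whose neighborhoods are countable families of countable sets represents an $\mathtt X$-frame, provided it is serial and deterministic as $\mathtt X$ requires.*

*Proof.* Let $\mathcal T$ witness coherence. A *task* is either a pair $(C,X)$ with $X\in N_C$, or a pair $(\sigma,w)$, where $\sigma$ maps a coalition to $\mathbb N$ and $w$ lies in some power. There are countably many tasks. List them so that each occurs infinitely often.

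Build a chain $T_0,T_1,\dots$ in $\mathcal T$. If the $n$th task is $(C,X)$, obtain $T_{n+1}$ by power extension. If it is $(\sigma,w)$ and $T_n$ assigns to $\sigma$ a set containing $w$, use outcome extension. Otherwise put $T_{n+1}=T_n$.

Let $o$ be the union of the maps in the chain. Its values on profiles define a local game. The inclusion condition on tables and the tasks $(\sigma,w)$ give
$$o(\sigma)=\bigcup\{o(\tau)\mid\tau\supseteq\sigma\text{ is a profile}\}.$$
Thus $o(\sigma)$ is the outcome set of $\sigma$ in this game. For joint actions of $C$ these sets lie in $N_C$, and by the tasks $(C,X)$ they exhaust it. The statement about frames follows from Fact 2.4. ∎

## 4 Representing actual powers in arbitrary frames

In this section $\mathtt{AG}$ contains three distinct agents $a,b,c$. We first encode arbitrary binary constraint problems in the powers of the overlapping coalitions $ac$ and $bc$. We then derive the set-theoretic consequences.

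### 4.1 Coding constraints by powers

**Definition 4.1 (Constraint problems).** A **constraint problem** is a triple $P=(U,K,Q)$. Here $U$ and $K$ are nonempty sets, and $Q\subseteq U\times K\times U\times K$ is such that $(v,k,v,k')\in Q$ implies $k=k'$. A **solution** is a map $F:U\to K$ with
$$(v,F(v),v',F(v'))\in Q\quad\text{for all }v,v'\in U.$$
A **region system** for $U$ is a family $\mathcal R\subseteq\mathcal P(U)$ containing $\emptyset$, such that any finitely many distinct points lie in pairwise disjoint members of $\mathcal R$.

*Agent $a$ will ask for the values at two points, and agent $b$ for the value at one point. A single action of $c$ must answer all such questions compatibly. Regions let us compare the questions using few states.*

**Definition 4.2 (The power structure of a problem).** Given $P$ and $\mathcal R$, let $W_0$ consist of the tuples $(r,k,r',k',q,m)\in(\mathcal R\times K)^3$ such that
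$$r\cap q\ne\emptyset\Rightarrow k=m,\qquad r'\cap q\ne\emptyset\Rightarrow k'=m.$$
Let $W=W_0\cup\{e\}$, where $e$ is a new state. Define the following subsets of $W$.

- For $v,v'\in U$, the set $A_{v,v'}$ consists of $e$ and the tuples with $v\in r$ and $v'\in r'$.
- For $u\in U$, the set $B_u$ consists of $e$ and the tuples with $u\in q$.
- For $(v,k,v',k')\in Q$, the set $X_{v,k,v',k'}$ consists of the tuples in $A_{v,v'}$ with second entry $k$ and fourth entry $k'$.
- For $u\in U$ and $m\in K$, the set $Y_{u,m}$ consists of the tuples in $B_u$ with last entry $m$.

Write $\mathcal A,\mathcal B,\mathcal X,\mathcal Y$ for these four families. The power structure $\mathcal N(P,\mathcal R)$ is given by
$$\begin{aligned}
N_\emptyset&=\{W\}, & N_c&=\{W,W_0\},\\
N_a&=\{W\}\cup\mathcal A, & N_{ac}&=N_a\cup\mathcal X\cup\{W_0\},\\
N_b&=\{W\}\cup\mathcal B, & N_{bc}&=N_b\cup\mathcal Y\cup\{W_0\},\\
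N_{ab}&=\{A\cap B\mid A\in N_a,\ B\in N_b\},\qquad & N_{abc}&=\{\{w\}\mid w\in W\},
\end{aligned}$$
and by $N_C=N_{C\cap\{a,b,c\}}$ for the other coalitions. Let $\mathtt{NF}(P,\mathcal R)$ be the frame on $W$ with this power structure at every state. It is serial and deterministic.

**Fact 4.3.**

1. *$X_{v,k,v',k'}$ meets $Y_{u,m}$ if and only if both $u=v\Rightarrow m=k$ and $u=v'\Rightarrow m=k'$.*
2. *Every member of $\mathcal X$ meets every member of $\mathcal B$. Every member of $\mathcal Y$ meets every member of $\mathcal A$.*
3. *$X_{v,k,v',k'}\subseteq A_{z,z'}$ if and only if $(v,v')=(z,z')$, and $Y_{u,m}\subseteq B_z$ if and only if $u=z$. The sets $A_{v,v'}$ and $B_u$ determine their indices.*
4. *No member of $\mathcal A\cup\mathcal B$ includes $W_0$.*

*Proof.* (1) In a common tuple, $u=v$ gives $r\cap q\neq\emptyset$ and hence $m=k$. The case $u=v'$ is the same. Conversely, choose pairwise disjoint regions around the distinct points among $v,v',u$. With $k,k',m$, they form a common tuple.

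(2) Given $X_{v,k,v',k'}$ and $u$, take $m=k$ if $u=v$, and $m=k'$ otherwise. Since $v=v'$ implies $k=k'$, item 1 shows that $X_{v,k,v',k'}$ meets $Y_{u,m}\subseteq B_u$. Also, $Y_{u,m}\cap A_{v,v'}$ contains every $(r,m,r',m,q,m)$ with $v\in r$, $v'\in r'$ and $u\in q$.

(3) Suppose $(v,v')\neq(z,z')$. Choose regions $r\ni v$ and $r'\ni v'$ with $z\notin r$ or $z'\notin r'$. For any $k,k'$, the tuple $(r,k,r',k',\emptyset,k)$ lies in $A_{v,v'}\setminus A_{z,z'}$. It also lies in $X_{v,k,v',k'}$ when that set is defined. For $u\ne z$, use $(\emptyset,m,\emptyset,m,q,m)$ with $u\in q$ and $z\notin q$.

(4) None of them contains $(\emptyset,k,\emptyset,k,\emptyset,k)$. ∎

**Theorem 4.4 (Coding theorem).** *$\mathtt{NF}(P,\mathcal R)$ is realizable if and only if $P$ has a solution.*

*Proof.* By Fact 2.4, it suffices to consider local games.

**From a game to a solution.** Suppose a local game realizes $\mathcal N(P,\mathcal R)$. Choose actions $\gamma$ of $c$, $\alpha_{v,v'}$ of $a$ and $\beta_u$ of $b$ with
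$$o(\gamma)=W_0,\qquad o(\alpha_{v,v'})=A_{v,v'},\qquad o(\beta_u)=B_u.$$
The set $o(\beta_u,\gamma)$ belongs to $N_{bc}$ and is included in $B_u\cap W_0$. It omits $e$, so it is not in $N_b$. By Fact 4.3(4), it is not $W_0$. By Fact 4.3(3), it therefore equals $Y_{u,F(u)}$ for some $F(u)\in K$. In the same way,
$$o(\alpha_{v,v'},\gamma)=X_{v,k,v',k'}\quad\text{for some }(v,k,v',k')\in Q.$$
For every $u$, the nonempty set $o(\alpha_{v,v'},\beta_u,\gamma)$ is included in $X_{v,k,v',k'}\cap Y_{u,F(u)}$. Taking $u=v$ and $u=v'$ in Fact 4.3(1) gives $k=F(v)$ and $k'=F(v')$. So $F$ is a solution.

**Construction of a local game.** Now let $F$ be a solution. Agents other than $a,b,c$ get one action each and can be ignored. Put
$$\mathtt{AC}_a=N_a\times W\times\mathbb N,\qquad \mathtt{AC}_b=N_b\times W\times\mathbb N.$$
A *plan* is a pair of maps $f:N_a\to N_{ac}$ and $h:N_b\to N_{bc}$ such that $f(W)=h(W)=Z$ for some $Z\in\{W,W_0\}$, and, for all $A\in N_a$ and $B\in N_b$,
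$$f(A)\subseteq A\cap Z,\qquad h(B)\subseteq B\cap Z,\qquad f(A)\cap h(B)\neq\emptyset.$$
A matrix $g:\mathtt{AC}_a\times\mathtt{AC}_b\to W$ *follows* the plan if every row $(A,w,i)$ has range $f(A)$ and every column $(B,w',j)$ has range $h(B)$. The actions of $c$ are the matrices that follow some plan, and
$$o(\alpha,\beta,g)=\{g(\alpha,\beta)\}.$$

**Every plan is followed by a matrix.** For $\alpha=(A,w,i)$ and $\beta=(B,w',j)$, call $w$ the *proposal* if $i+j$ is even, and $w'$ otherwise. Let $g(\alpha,\beta)$ be the proposal if it lies in $f(A)\cap h(B)$, and any element of that set if it does not.

All entries of row $\alpha$ lie in $f(A)$. Each $z\in f(A)$ occurs in that row infinitely often, namely at the columns $(W,z,j)$ with $i+j$ odd, because $f(A)\subseteq h(W)$. The argument for columns is symmetric. So $g$ follows the plan. Since all values occur infinitely often, we also have:

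> $(*)$ $g$ still follows the plan if one entry $g(\alpha,\beta)$ is replaced by any element of $f(A)\cap h(B)$.

**There are enough plans.** We use three kinds.

- (i) The identity maps form a plan, since $e$ lies in every $A\cap B$.
- (ii) For $X=X_{v,k,v',k'}\in\mathcal X$, change the identity plan by setting $f(A_{v,v'})=X$. This is a plan by Fact 4.3(2) and (4). We can do the same on the side of $b$ for each $Y\in\mathcal Y$.
- (iii) Put $f(W)=h(W)=W_0$, $f(A_{v,v'})=X_{v,F(v),v',F(v')}$ and $h(B_u)=Y_{u,F(u)}$. This is well defined because $F$ is a solution and by Fact 4.3(3) and (4). It is a plan by Fact 4.3(1).

**The game has exactly the required powers.** Let $\alpha=(A,w,i)$ and $\beta=(B,w',j)$, and let $g$ follow $(f,h)$. Then
$$o(\alpha,g)=f(A),\qquad o(\beta,g)=h(B),\qquad o(g)=f(W).$$
These sets lie in $N_{ac}$, $N_{bc}$ and $N_c$ respectively, and plans (i)–(iii) supply all members of these three neighborhoods.

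Next, $o(\alpha,\beta)\subseteq A\cap B$, and $(*)$ applied to plan (i) gives equality. So the powers of $ab$ are correct. Taking unions gives $o(\alpha)=A$, $o(\beta)=B$ and $o(\emptyset)=W$. The last equality also shows that every singleton is a power of $abc$. ∎

**Remark.** Only plan (iii) uses the solution. For three agents, allowing only plans with $Z=W$ always realizes the same structure with $W_0$ deleted from $N_c$, $N_{ac}$ and $N_{bc}$. The whole difficulty lies in giving $c$ a veto over the single state $e$ without creating other new powers.

### 4.2 The Continuum Hypothesis

**Theorem 4.5.** *For three or more agents, there is an explicitly defined neighborhood frame that is realizable if and only if CH holds. It is serial, deterministic and coherent, its state set $W$ is countable, and its neighborhoods are Borel subsets of $\mathcal P(W)$.*

By the theorems of Gödel and Cohen, if ZFC is consistent, then it neither proves nor refutes that this frame is realizable.

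*Proof.* Let $U=\mathbb R^2$ and $K=\mathbb N$. Let $\mathcal R$ consist of $\emptyset$ and the open rectangles with rational corners. Put $(v,k,v',k')$ in $Q$ unless one of the following holds:

- $v=v'$ and $k\neq k'$;
- $v\ne v'$ lie on one vertical line and $k=k'$ is even;
- $v\ne v'$ lie on one horizontal line and $k=k'$ is odd.

Take the frame $\mathtt{NF}(P,\mathcal R)$. Its state set is countable. Each neighborhood is a countable union of one-to-one Borel images of Borel subsets of Euclidean spaces, so it is Borel.

**The problem is solvable exactly under CH.** This is Sierpiński's argument [16]. Under CH, take a well-order $\preceq$ of $\mathbb R$ with countable initial segments, and injections $n_x:\{y\mid y\preceq x\}\to\mathbb N$. A solution is
$$F(x,y)=\begin{cases}2n_x(y)&\text{if }y\preceq x,\\ 2n_y(x)+1&\text{otherwise.}\end{cases}$$
Conversely, let $F$ be a solution and let $Z\subseteq\mathbb R$ have size $\aleph_1$. A horizontal line has only countably many points of odd value. So for every real $y$ there is $x\in Z$ with $F(x,y)$ even. For each $x$, only countably many $y$ have this property. Hence $|\mathbb R|\le\aleph_1$. Theorem 4.4 now gives the equivalence.

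**The frame is coherent.** Pass to a forcing extension in which the ground-model set $U$ is countable. Applied to the ground-model sets $P$ and $\mathcal R$, Definition 4.2 yields the same frame there. Any injection $U\to\mathbb N$ is a solution, so the frame is realizable in the extension. By Theorem 3.4 and Fact 3.3, it is coherent in the ground model. ∎

**Corollary 4.6.** *For three or more agents, there is a serial, deterministic and coherent frame with countably many states and $\aleph_1$ powers that is not realizable, but becomes realizable in a forcing extension. So no property that is provably invariant under forcing is provably equivalent to realizability.*

*Proof.* Take $U\subseteq\mathbb R$ of size $\aleph_1$, with $\emptyset$ and the traces of rational open intervals as regions. Let $K=\mathbb N$, and let $Q$ say that $k=k'$ if and only if $v=v'$. The solutions are the injections $U\to\mathbb N$. None exists, but one exists after $U$ is made countable. Coherence follows as above. ∎

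### 4.3 Existential second-order properties

We use *first-order interpretations* in the usual sense. The elements of the new structure are tagged tuples from finitely many definable sets, taken modulo a definable equivalence, and its relations are definable. No parameters are allowed.

**Theorem 4.7 (Universality).** *Assume there are at least three agents. Let $\Phi$ be an existential second-order sentence in a finite relational vocabulary. There is a first-order interpretation that turns each structure $M$ with at least two elements into a serial deterministic neighborhood frame $\mathtt{NF}_\Phi(M)$, such that*
$$M\models\Phi\quad\text{if and only if}\quad\mathtt{NF}_\Phi(M)\text{ is realizable.}$$

*Proof.* Replace each quantified relation $R(\bar x)$ by an equation $f(\bar x)=f'(\bar x)$ between quantified functions. Then Skolemize, and remove nested terms using further universal variables. On structures with at least two elements, $\Phi$ becomes equivalent to
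$$\exists f_1\dots f_l\ \forall x_1\dots x_d\ \ \theta\bigl(\bar x,f_{j_1}(\bar x_1),\dots,f_{j_n}(\bar x_n)\bigr).$$
Here $\theta(\bar x,y_1,\dots,y_n)$ is quantifier-free in the original vocabulary with equality, and each $\bar x_i$ is a tuple of variables from $\bar x$.

Let $U=M^d$ and $K=M^n$. For $v\in U$, let $v[i]$ be the value of $\bar x_i$ under the assignment $\bar x\mapsto v$. Put $(v,k,v',k')\in Q$ if and only if $M\models\theta(v,k)$ and
$$k_i=k'_{i'}\quad\text{whenever}\quad j_i=j_{i'}\text{ and }v[i]=v'[i'].$$
Taking $i=i'$ shows that $v=v'$ forces $k=k'$, so $P=(U,K,Q)$ is a constraint problem.

Functions witnessing $\Phi$ give a solution by $F(v)_i=f_{j_i}(v[i])$. Conversely, given a solution, the same equations consistently define partial functions, and any total extensions of them witness $\Phi$.

Let $\mathcal R$ consist of $\emptyset$ and the singletons, and put $\mathtt{NF}_\Phi(M)=\mathtt{NF}(P,\mathcal R)$. Each state is a tagged tuple over $M$ of bounded length. Each power is named by such a tuple, namely its indices in Definition 4.2. The sets of states and names, membership, and the neighborhood relations are all definable. Identifying names with the same members gives a first-order interpretation. Theorem 4.4 completes the proof. ∎

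On infinite frames, realizability is itself existential second-order. Indeed, by the Löwenheim–Skolem theorem, a realizing game needs no more actions than the frame has elements. So the lower bound is exact.

Recall that $L_{\infty\lambda}$ allows arbitrary conjunctions and quantification over fewer than $\lambda$ variables at once, while $L_{\omega_1\omega}$ allows countable conjunctions and ordinary quantifiers.

**Corollary 4.8.** *Assume there are at least three agents.*

1. *For every infinite cardinal $\lambda$, some realizable frame and some non-realizable frame satisfy the same sentences of $L_{\infty\lambda}$. Hence no set of such infinitary sentences defines realizability.*
2. *Even among countable frames, neither a sentence of $L_{\omega_1\omega}$ nor a set of first-order sentences defines realizability.*

*Proof.* A first-order interpretation translates each of these logics into itself.

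(1) We may enlarge $\lambda$ and assume it is regular. Let $\Phi$ say that the universe injects into a unary predicate. Take two structures in which the predicate has size $\lambda$, with complements of sizes $\lambda$ and $\lambda^+$. The partial isomorphisms of size below $\lambda$ show that they are $L_{\infty\lambda}$-equivalent. Only the first satisfies $\Phi$. Apply Theorem 4.7.

(2) Let $\Phi$ say that some nonempty subset of a linear order has no least element. A defining sentence would yield an $L_{\omega_1\omega}$-definition of well-order among countable linear orders, and there is none [12]. A set of first-order sentences is equivalent to its countable conjunction. ∎

### 4.4 The size of obstructions

One might still hope that every failure of realizability is visible in a small part of the frame. For two agents, a countable elementary subframe suffices, since the conditions of [4] are first-order. For three agents, the existence of any bound is a large cardinal axiom.

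A cardinal $\mu$ is **supercompact** if, for every $\lambda\ge\mu$, there is an elementary embedding $j$ of the universe into a transitive class $H$ closed under $\lambda$-sequences, with critical point $\mu$ and $j(\mu)>\lambda$. We use the following theorem of Magidor [13]; see also [1, Section 3].

> Let $\kappa$ be an infinite cardinal. If for every ordinal $\alpha$ some $(V_\beta,\in)$ with $\beta<\kappa$ embeds elementarily into $(V_\alpha,\in)$, then some cardinal $\le\kappa$ is supercompact.

**Theorem 4.9.** *Assume there are at least three agents. For an infinite cardinal $\kappa$, the following are equivalent.*

1. *Every non-realizable neighborhood frame has a non-realizable elementary subframe of size below $\kappa$.*
2. *Some cardinal $\le\kappa$ is supercompact.*

*Proof.*

**From (2) to (1).** Let $\mu\le\kappa$ be supercompact, and let $\mathtt{NF}$ be non-realizable, of size $\lambda$. We may assume $\lambda\ge\mu$. Take $j$ and $H$ as above.

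The pointwise image of $\mathtt{NF}$ under $j$ belongs to $H$. There it is an elementary subframe of $j(\mathtt{NF})$ of size below $j(\mu)$. It is isomorphic to $\mathtt{NF}$, and a game realizing it in $H$ would realize it in the universe. So it is non-realizable in $H$. By elementarity of $j$, the frame $\mathtt{NF}$ has a non-realizable elementary subframe of size below $\mu$.

**From (1) to (2).** Let $\Phi$ be the sentence in the vocabulary $\{\in\}$ saying that some subset of an element is not the extension of any element. Fix a limit ordinal $\alpha>0$. Then $\Phi$ fails in $V_\alpha$. Since $V_\alpha$ is closed under finite tuples, we can regard the states of $\mathtt{NF}_\Phi(V_\alpha)$ as elements of $V_\alpha$.

Define a frame with state set $V_\alpha$ as follows.

- At the state $\emptyset$, use the power structure of $\mathtt{NF}_\Phi(V_\alpha)$.
- At a state $x\ne\emptyset$, let $a$ choose any member of $x$. That is, $N_C(x)=\{\{y\}\mid y\in x\}$ if $a\in C$, and $N_C(x)=\{x\}$ otherwise.

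This frame is serial and deterministic, and it is not realizable. The state $\emptyset$ is the only one at which $c$ has two powers. For every other state $x$, we have $y\in x$ exactly when $y$ lies in the member of $N_\emptyset(x)$. So the relation $\in$ between states is definable in the frame.

Take a non-realizable elementary subframe of size below $\kappa$, with state set $M$. Then $(M,\in)$ is an elementary substructure of $(V_\alpha,\in)$. The description of the neighborhoods in terms of $\in$ is a first-order sentence about the frame, so it holds in the subframe too.

Thus at $x\neq\emptyset$ the subframe is realized by letting $a$ choose from $x\cap M$. At $\emptyset$, it carries a copy of the power structure of $\mathtt{NF}_\Phi(M)$. This copy must be non-realizable, so $\Phi$ fails in $M$.

The transitive collapse of $M$ therefore contains all subsets of its members, and computes the levels of the cumulative hierarchy correctly. Like $V_\alpha$, it satisfies that every set belongs to some level. So it equals some $V_\beta$, and $\beta<\kappa$. Hence $V_\beta$ embeds elementarily into $V_\alpha$.

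It remains to treat the other ordinals. For finite $\alpha$, take $\beta=\alpha$. If $\alpha=\delta+n$ with $\delta$ an infinite limit ordinal, take an elementary embedding $j:V_\beta\to V_{\delta+\omega}$ with $\beta<\kappa$. The largest limit ordinal in $V_{\delta+\omega}$ is $\delta$, so $V_\alpha$ is a definable element of it. Hence $V_\alpha=j(V_\gamma)$ for some $\gamma<\beta$, and $j$ restricts to an elementary embedding $V_\gamma\to V_\alpha$. Magidor's theorem gives (2). ∎

## 5 Axiomatizing the logic of actual powers

A modal formula distinguishes only finitely many kinds of outcome, so Theorem 3.5 suffices for a completeness proof. We present the system, prove it sound, and then extract coherent sets of tables from consistent formulas. The set $\mathtt{AG}$ is again any finite nonempty set.

### 5.1 The language and the system

Formulas of SFCL are built from countably infinitely many variables by Boolean connectives and operators $[C](\varphi;\Psi)$, where $\Psi$ is a finite set of formulas. An **$\mathtt X$-model** is an $\mathtt X$-frame with a valuation. The formula $[C](\varphi;\Psi)$ is true at $s$ if $C$ has an actual power $X$ at $s$ such that $\varphi$ holds throughout $X$ and each $\psi\in\Psi$ holds somewhere in $X$.

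We display $\Psi$ as a list and use the abbreviations
$$[C]\varphi:=[C](\varphi;\emptyset),\qquad \Diamond\varphi:=[\emptyset](\top;\varphi),\qquad \mathsf{det}_C\,\varphi:=\neg[C](\top;\varphi,\neg\varphi).$$
The last says that every available joint action of $C$ settles $\varphi$. For formulas $(\varphi_i)_{i\in C}$, put $\varphi_C=\bigwedge_{i\in C}\varphi_i$. For distinct variables $\bar p=(p_i)_{i\in C}$, put
$$\mathsf{name}_C(\bar p;\varphi;\Psi):=\bigwedge_{i\in C}\mathsf{det}_i\,p_i\ \wedge\ \Diamond p_C\ \wedge\ \neg\Diamond(p_C\wedge\neg\varphi)\ \wedge\bigwedge_{\psi\in\Psi}\neg[C](p_C\wedge\neg\psi).$$

*Each $p_i$ marks a nonempty set of actions of $i$, and every combination of marked actions witnesses $[C](\varphi;\Psi)$.*

**Definition 5.1 (The system $\mathsf H_{\mathtt X}$).** The axioms are the instances of propositional tautologies and of the following schemata.

- **(A1)** $\neg[C]\bot\ \wedge\ \neg[C](\top;\bot)$
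- **(A2)** $[C](\varphi;\Psi)\to[C](\varphi\wedge\neg\chi;\Psi)\vee[C](\varphi;\Psi,\chi)$
- **(A3)** $[C](\top;\varphi)\leftrightarrow\Diamond\varphi$
- **(A4)** $\mathsf{det}_i\,\varphi\to\mathsf{det}_C\,\varphi$, for $i\in C$
- **(I)** $\bigwedge_{i\in\mathtt{AG}}(\mathsf{det}_i\,\varphi_i\wedge\Diamond\varphi_i)\to\Diamond\varphi_{\mathtt{AG}}$
- **(S)** $\Diamond\top$, if $\mathtt S$ occurs in $\mathtt X$
- **(D)** $\mathsf{det}_{\mathtt{AG}}\,\varphi$, if $\mathtt D$ occurs in $\mathtt X$

The rules are modus ponens and the following two.

- **(Mon)** From $\varphi\to\varphi'$ and, for each $\psi'\in\Psi'$, a premise $\varphi\wedge\psi\to\psi'$ with $\psi\in\Psi$, infer $[C](\varphi;\Psi)\to[C](\varphi';\Psi')$.
- **(Name)** From $\mathsf{name}_C(\bar p;\varphi;\Psi)\to\chi$, infer $[C](\varphi;\Psi)\to\chi$, provided no $p_i$ occurs in $\varphi$, $\Psi$ or $\chi$.

The second conjunct of (A1), the schema (A2) and the rule (Mon) are principles of instantial neighborhood logic [3].

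**Fact 5.2.** *The following are provable.*

1. $[C](\varphi;\Psi,\chi)\to\Diamond(\varphi\wedge\chi)$.
2. $\Diamond\varphi\to\Diamond(\varphi\wedge\chi)\vee\Diamond(\varphi\wedge\neg\chi)$.
3. $\mathsf{det}_C\top$, *and* $\mathsf{det}_C\,\varphi\wedge\mathsf{det}_C\,\psi\to\mathsf{det}_C(\varphi\wedge\psi)$.
4. $\mathsf{det}_C\,\varphi\wedge\Diamond(\varphi\wedge\chi)\to[C](\varphi;\chi)$.

*Proof.* Call an application of (A2) *splitting on* $\chi$.

(1) Use (Mon) and (A3).

(2) Split $[\emptyset](\top;\varphi)$ on $\varphi\wedge\chi$ and use (Mon).

(3) The first formula follows from (A1) and (Mon). For the second, split $[C](\top;\varphi\wedge\psi,\neg(\varphi\wedge\psi))$ on $\neg\varphi$. By (Mon), the two disjuncts imply $[C](\top;\psi,\neg\psi)$ and $[C](\top;\varphi,\neg\varphi)$ respectively.

(4) Obtain $[C](\top;\varphi\wedge\chi)$ from (A3), and split on $\neg\varphi$. The first disjunct implies $[C](\varphi;\chi)$. The second contradicts $\mathsf{det}_C\,\varphi$. ∎

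### 5.2 Soundness and completeness

**Theorem 5.3 (Soundness).** *Every theorem of $\mathsf H_{\mathtt X}$ is valid in all $\mathtt X$-models.*

*Proof.* The axioms and (Mon) are immediate from the semantics. In (I), each agent $i$ has an available action guaranteeing $\varphi_i$, and independence makes their combination available.

For (Name), suppose $[C](\varphi;\Psi)\wedge\neg\chi$ holds at $s$, with witness $\sigma$. Form a model on $\mathtt{ST}\times\mathcal P(C)$ with the same actions and
$$\mathsf{out}'((u,E),\tau)=\mathsf{out}(u,\tau)\times\bigl\{\{i\in C\mid\tau(i)=\sigma(i)\}\bigr\}.$$
Let $p_i$ hold at $(u,E)$ exactly when $i\in E$, and evaluate the other variables at $u$. This is an $\mathtt X$-model. By induction, formulas without the $p_i$ have the same truth value at $(u,E)$ as at $u$.

An outcome satisfies $p_i$ exactly when $i$ has played $\sigma(i)$. Hence $\mathsf{name}_C(\bar p;\varphi;\Psi)\wedge\neg\chi$ holds at $(s,\emptyset)$, and the premise of the rule is not valid. ∎

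**Theorem 5.4 (Completeness).** *For every finite nonempty set of agents and every $\mathtt X\in\{\mathtt I,\mathtt{SI},\mathtt{ID},\mathtt{SID}\}$, each formula valid in all $\mathtt X$-models is a theorem of $\mathsf H_{\mathtt X}$.*

*Proof.* We show by induction on modal depth that every consistent formula $\theta$ has an $\mathtt X$-model. At depth $0$, a single looping state with one action suffices. Let $\theta$ have depth $d+1$.

**Step 1: adding names.** There is a maximal consistent set $\Gamma\ni\theta$ that contains, with each of its members $[C](\varphi;\Psi)$, some formula $\mathsf{name}_C(\bar p;\varphi;\Psi)$.

To see this, run the Lindenbaum construction with finite stages. Whenever $[C](\varphi;\Psi)$ has just been added, also add its name formula with fresh $\bar p$. Let $\delta$ be the conjunction built before this last addition. If the name formula provably implied $\neg\delta$, then (Name) would give $[C](\varphi;\Psi)\to\neg\delta$, so $\delta$ would already be inconsistent. Thus consistency is preserved.

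Below, a formula *holds* if it belongs to $\Gamma$.

**Step 2: a finite power structure.** Let $\Sigma$ be the set of subformulas of $\theta$ of depth at most $d$. A *type* is a consistent conjunction that chooses $\chi$ or $\neg\chi$ for each $\chi\in\Sigma$, in a fixed order. The set $\Theta$ of types is finite, distinct types are contradictory, and $\bigvee\Theta$ is provable. Define a power structure $\mathcal N$ over $\Theta$ by
$$N_C=\{X\subseteq\Theta\mid [C](\textstyle\bigvee X;X)\text{ holds}\}.$$
By (A1), its powers are nonempty.

*Claim 1. If $[C](\varphi;\Psi)$ holds, then $[C](\varphi\wedge\bigvee X;X)$ holds for some $X\in N_C$ such that each $t\in X$ is consistent with $\varphi$, and each $\psi\in\Psi$ is consistent with some $t\in X$.*

Split on the types one at a time, each time keeping a disjunct that holds. Let $X$ consist of the types for which the second disjunct was kept. By (Mon), $[C](\varphi\wedge\bigvee X;\Psi\cup X)$ holds, which gives the stated formula and $X\in N_C$. If either consistency assertion failed, (Mon) would give $[C](\top;\bot)$, against (A1).

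If $\Diamond\top$ does not hold, then $\mathcal N$ is empty by Fact 5.2(1), and we go to Step 5. In Steps 3 and 4, assume that $\Diamond\top$ holds.

**Step 3: labels.** A *label* for agent $i$ is a formula $\ell$ such that $\mathsf{det}_i\,\ell$ and $\Diamond\ell$ hold. For example, $\top$ is a label. For labels $(\ell_i)_{i\in C}$,
$$\mathsf{det}_C\,\ell_C,\qquad\Diamond\ell_C,\qquad[C]\ell_C\quad\text{all hold.}\tag{$\dagger$}$$
The first follows from (A4) and Fact 5.2(3). The second follows from (I), using $\top$ outside $C$. The third then follows from Fact 5.2(4).

Say that these labels *fix* $X\in N_C$ if
$$\neg\Diamond(\ell_C\wedge\neg\textstyle\bigvee X)\text{ holds, and }\neg[C](\ell_C\wedge\neg t)\text{ holds for all }t\in X.$$
By (Mon), this remains true when the labels are *strengthened*, that is, replaced by labels that provably imply them.

*Claim 2. If $(\ell_i)_{i\in C}$ are labels and $[C](\ell_C\wedge\bigvee X;X)$ holds, then they can be strengthened to fix $X$.*

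By (Mon), $X\in N_C$. By Step 1, $\mathsf{name}_C(\bar p;\ell_C\wedge\bigvee X;X)$ holds for some $\bar p$. Its second and third conjuncts, with Fact 5.2(2), give $\Diamond(p_C\wedge\ell_C)$. Together with its first conjunct and Fact 5.2(3), this shows that each $\ell_i\wedge p_i$ is a label. Its last two conjuncts show that these labels fix $X$.

*Claim 3. Suppose labels $(\ell_i)_{i\in D}$ fix $Y\in N_D$. Then $\Diamond(\ell_D\wedge t)$ holds for all $t\in Y$. If $C\subseteq D$ and $(\ell_i)_{i\in C}$ fix $X\in N_C$, then $Y\subseteq X$.*

Split $[D]\ell_D$ on $t$. The first disjunct is excluded, so $[D](\ell_D;t)$ holds, and Fact 5.2(1) applies. If $t\notin X$, then $\ell_D\wedge t$ provably implies $\ell_C\wedge\neg\bigvee X$, which contradicts the fixing of $X$.

Taking $C=D$ shows that given labels fix at most one set.

**Step 4: $\mathcal N$ is coherent.** A *labeling* consists of finite nonempty sets $\mathtt{AC}_i\subseteq\mathbb N$, with a label for $i$ attached to each element of $\mathtt{AC}_i$. It is *finished* if the labels of every joint action $\sigma$ fix some set $o(\sigma)$. By Claim 3, the map $o$ then forms a table. Let $\mathcal T$ be the set of tables of finished labelings.

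Every labeling can be finished by strengthening. Go through its finitely many joint actions, applying $(\dagger)$, Claim 1 and Claim 2 to each. Sets fixed earlier stay fixed. In particular, $\mathcal T$ is nonempty. Moreover, if we add actions to a finished labeling, strengthen it and finish it again, the new table extends the old one.

For power extension, let $X\in N_C$. Give each member of $C$ a new action labeled $\top$. By Claim 2, strengthen these labels to fix $X$. Then finish the labeling.

For outcome extension, let $\sigma$ be a joint action of $C$ and let $t\in o(\sigma)$. Extend $\sigma$ to a profile $\tau$ by new actions labeled $\top$. Let $(\ell_i)_{i\in\mathtt{AG}}$ be the labels of $\tau$. By Claim 3, $\Diamond(\ell_{\mathtt{AG}}\wedge t)$ holds. By $(\dagger)$ and Fact 5.2(4), so does $[\mathtt{AG}](\ell_{\mathtt{AG}};t)$. Claims 1 and 2 let us strengthen these labels to fix a set with a member consistent with $t$. That member is $t$ itself. Finish the labeling.

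So $\mathcal N$ is coherent. By Theorem 3.5, a local game realizes it.

**Step 5: the model.** Types have depth at most $d$. By induction, each $t\in\Theta$ is true at a state $w_t$ of some $\mathtt X$-model. Take the disjoint union of these models and add a state $s$ whose true variables are those in $\Gamma$.

At $s$, play the local game of Step 4 with each outcome $t$ replaced by $w_t$. If $\mathcal N$ is empty, make nothing available at $s$. Action sets are pooled as in Fact 2.4.

This is an $\mathtt X$-model. Under (S), the formula $\Diamond\top$ holds, so $s$ has a local game. Under (D), no $X\in N_{\mathtt{AG}}$ contains distinct types $t,t'$, since otherwise (Mon) would give $[\mathtt{AG}](\top;t,\neg t)$.

Let $[C](\varphi;\Psi)$ be a subformula of $\theta$. Its arguments lie in $\Sigma$. So it is true at $s$ exactly when there is $X\in N_C$ such that every member of $X$ implies $\varphi$, and each $\psi\in\Psi$ is implied by some member of $X$. By (Mon) in one direction and Claim 1 in the other, this happens exactly when $[C](\varphi;\Psi)\in\Gamma$.

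The formula $\theta$ is a Boolean combination of such subformulas and variables, and it belongs to $\Gamma$. Hence it is true at $s$. ∎

## 6 Concluding remarks

For two agents, finitely many first-order conditions describe the actual powers in games [4]. For three or more independent agents, the question of [4] has different answers for countable and for arbitrary frames. On countable frames, coherence of finite tables is necessary and sufficient. On arbitrary frames, no set of infinitary sentences and no forcing-invariant condition can do the same, and a single explicit instance is equivalent to CH. Quantification over an auxiliary structure, as in the index-level theorem of [5], therefore cannot be replaced by conditions of either kind.

The countable theorem is nevertheless enough to axiomatize SFCL. Our positive results do not supply a decision procedure, because coherence involves tables of unbounded size, and the games we construct may have infinitely many actions. A natural next step is to find topological assumptions on uncountable frames under which coherence is again sufficient, and to ask when the realizing game can be chosen measurable.
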